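# A SHORT PROOF OF THE CONSISTENCY OF $\mathbb L_2$-BOOSTING ON THE GENERALIZED HOEFFDING DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Champion, Chastaing, Gadat and Prieur proved that $\mathbb L_2$-boosting on an estimated, hierarchically orthogonal dictionary is consistent when the number of dependent inputs grows exponentially. We give a short proof of this theorem and of their rate for the dictionary. Its only external tool is the scalar Hoeffding inequality. The rate for the dictionary comes from one identity, and the boosting is controlled by examining one well-chosen iteration. The proof also shows that a finite noise variance suffices and that polynomially many iterations are allowed.

*Key words and phrases:* $\mathbb L_2$-boosting, consistency, dependent variables, early stopping, generalized ANOVA decomposition.

## 1. Introduction

A functional ANOVA decomposition separates a regression function into main effects and interactions. For dependent inputs, the components are identified by requiring each one to be orthogonal to the functions of any strict subset of its variables (Stone (1994); Hooker (2007); Chastaing, Gamboa and Prieur (2012)). Chastaing, Gamboa and Prieur (2013) build bases for these components by an empirical Gram–Schmidt procedure. Champion, Chastaing, Gadat and Prieur (2013), hereafter CCGP, run $\mathbb L_2$-boosting on the resulting random dictionary. Their Theorem 1 bounds the error on the dictionary, and their main result, Theorem 2, is the consistency of the final estimator.

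Their proof takes seven lemmas. It controls the dictionary by matrix concentration and perturbation of inverse matrices. It then follows Bühlmann (2006): the noise is truncated, and the algorithm is coupled with a "phantom" population algorithm, to which the convergence theory of weak greedy algorithms (Temlyakov (2000)) is applied. The bound on the coupling error grows like $(5/2)^k$, which limits the number $k$ of iterations to order $\log n$.

Our aim is to prove both theorems without any of these tools. We first compare empirical and theoretical inner products in an $\ell_1$ norm chosen so that the comparison covers the estimated dictionary and all the iterates at once. The remaining estimates are deterministic. In particular, the training error decreases along the iterations, so it is enough to bound it at one iteration, which the pigeonhole principle supplies.

The ingredients have precedents. Treating the training error separately from a uniform deviation bound is the plan of Zhang and Yu (2005) and Bartlett and Traskin (2007). The closest use of this plan is by Sancetta (2016), who obtains prediction rates for $\mathbb L_2$-boosting on a known dictionary. Our Lemma 2 is a least-squares form of a bound of Bickel, Ritov and Zakai (2006), also used by Bartlett and Traskin. We prove it with the remark on square-summable sequences that Jones (1987) used for projection pursuit. Deviation bounds in $\ell_1$ norm appear in Greenshtein and Ritov (2004), and the comparison of empirical and theoretical projections is central to Huang (1998). What we add is the choice of norm, and the resulting short treatment of an estimated, possibly ill-conditioned dictionary.

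Section 2 describes the estimator, and Section 3 states the assumptions and results. Section 4 discusses the scaling of the dictionary and two variants of its construction. Section 5 concludes. The complete proofs of the theorems are in the Appendix.

## 2. Estimation of the decomposition

### 2.1 Notation

Let $\mathbf X=(X_1,\dots,X_p)$ be a random vector with possibly dependent coordinates, and let
$$Y=\tilde f(\mathbf X)+\varepsilon,$$
where $\varepsilon$ is centered and independent of $\mathbf X$. We write $\langle g,h\rangle=\mathbb E[g(\mathbf X)h(\mathbf X)]$, with norm $\|\cdot\|$. An i.i.d. $n$-sample is split into halves $\mathcal O_1,\mathcal O_2$ of sizes $n_1,n_2$. The empirical inner product and norm on $\mathcal O_r$ are $\langle\cdot,\cdot\rangle_{n_r}$ and $\|\cdot\|_{n_r}$, and they also apply to $Y$ and $\varepsilon$. The dimension $p=p_n$, the law of $\mathbf X$ and the function $\tilde f$ may depend on $n$. Constants do not.

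### 2.2 The hierarchically orthogonal basis

As in Section 3 of CCGP, the truncation level $L$ is fixed and interactions have order at most two. For each $i$, let $1,\psi^i_1,\dots,\psi^i_L$ be orthonormal functions of $X_i$. For $i<j$, let $A^{ij}$ be the Gram matrix of $(\psi^i_1,\dots,\psi^i_L,\psi^j_1,\dots,\psi^j_L)$, and put
$$V^{ij}=\operatorname{Span}\{1,\psi^i_1,\dots,\psi^i_L,\psi^j_1,\dots,\psi^j_L\},\qquad m=2L+1 .$$
A single index $a$ labels the basis functions:

- for a main effect, $\psi_a=\psi^i_l$ and $V_a=\{0\}$;
- for an interaction, $\psi_a=\psi^i_l\psi^j_{l'}$ and $V_a=V^{ij}$.

The function $\phi_a$ is $\psi_a$ minus its orthogonal projection on $V_a$. The signal is $\tilde f=\sum_a\beta^0_a\phi_a$.

### 2.3 The two-step procedure

**Step 1: Empirical Gram–Schmidt procedure.** The function $\hat\phi_a$ is $\psi_a$ minus its least-squares fit in $V_a$ on $\mathcal O_1$. If the fit is not unique, any choice will do. Thus
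$$\hat\phi_a-\phi_a\in V_a,\qquad \langle\phi_a,v\rangle=\langle\hat\phi_a,v\rangle_{n_1}=0\quad\text{for all }v\in V_a. \tag{2.1}$$

**Step 2: $\mathbb L_2$-boosting.** Fix $\gamma\in(0,1]$ and set $G_0=0$. For $k\ge1$, choose $a_k$ maximizing $|\langle Y-G_{k-1},\hat\phi_a\rangle_{n_2}|$ over $a$, and set
$$c_k=\langle Y-G_{k-1},\hat\phi_{a_k}\rangle_{n_2},\qquad G_k=G_{k-1}+\gamma c_k\hat\phi_{a_k}. \tag{2.2}$$
The estimator is $\hat f=G_{k_n}$.

## 3. Consistency results

### 3.1 Assumptions

**Bounded Assumptions $(\mathbf H_b)$.** There are constants $M\ge1$, $c>0$, $\xi\in(0,1]$ and $\vartheta\ge0$ such that

- $(\mathbf H_b^1)$ $\ \|\psi^i_l\|_\infty\le M$ for all $i,l$;
- $(\mathbf H_b^2)$ $\ \log p_n=O(n^{1-\xi})$;
- $(\mathbf H_b^{3,\vartheta})$ $\ \det A^{ij}\ge c\,n^{-\vartheta}$ for all $i<j$.

**Noise Assumption $(\mathbf H_{\varepsilon,2})$.** $\mathbb E\varepsilon^2=\sigma^2<\infty$.

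**Sparsity Assumption $(\mathbf H_s)$.** $\sum_a|\beta^0_a|\le B$ for a constant $B$.

These are the assumptions of CCGP, except that they require a noise moment of order $q>4/\xi$. CCGP also take $\|\phi_a\|=1$. This convention is absent from their statements but is used in the proofs of their Lemmas 6 and 7. We replace it by a weaker condition.

**Scaling Assumption $(\mathbf H_\gamma)$.** $\gamma\max_a\|\phi_a\|^2\le2-2\rho$ for a constant $\rho>0$.

Under the convention of CCGP, this holds for every $\gamma\in(0,1]$ with $\rho=1/2$. Without any normalization, it holds whenever $\gamma<2/M^2$, since $\|\phi_a\|\le\|\psi_a\|\le M$. Some such condition is necessary, as Paragraph 4.1 shows.

### 3.2 Main results

**Theorem 1.** *Under $(\mathbf H_b)$ with $\vartheta<\xi/2$,*
$$\max_a\|\hat\phi_a-\phi_a\|=\mathcal O_P(n^{\vartheta-\xi/2}).$$

**Theorem 2 (Consistency).** *Assume $(\mathbf H_b)$ with $\vartheta<\xi/2$, $(\mathbf H_{\varepsilon,2})$, $(\mathbf H_s)$ and $(\mathbf H_\gamma)$. Then*
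$$\sup_{k\ge2}\ \frac{\|G_k-\tilde f\|^2}{(\log k)^{-1/2}+k\,n^{\vartheta-\xi/2}}=\mathcal O_P(1). \tag{3.1}$$
*In particular, $\|\hat f-\tilde f\|\to0$ in probability whenever $k_n\to\infty$ and $k_n=o(n^{\xi/2-\vartheta})$.*

The theorem of CCGP is the case $k_n=\lfloor C\log n\rfloor$ with $0<C<(\xi/2-\vartheta)/(2\log3)$.

*Sketch of Proof of Theorem 2.* Step $j$ lowers the training error by at least a constant times $c_j^2$, so $\sum_jc_j^2$ is bounded. This has two consequences. First, the coefficients of $G_j$ have $\ell_1$ norm $O(\sqrt j)$. Second, since the harmonic series diverges, $\sqrt j\,|c_j|$ is small for some $j\le k$. By convexity, the training error at that step, and hence at step $k$, is at most that of $\bar f=\sum_a\beta_a^0\hat\phi_a$ plus $O(\sqrt j\,|c_j|)$. The $\ell_1$ bound then turns this into a bound on $\|G_k-\tilde f\|$.

## 4. Scaling and variants

This section uses the notation of the Appendix. The proofs of Theorems 1 and 2 do not depend on it.

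### 4.1 The scaling assumption cannot be omitted

Take $p=2$, $L=1$, $\gamma=1$ and $\varepsilon=0$. Let $I=[-\frac14,\frac14]$ and $J=[-1,1]\setminus I$. Give $\mathbf X$ a constant density on each of $I\times I$, $I\times J$, $J\times I$, $J\times J$, with masses $\frac3{16},\frac1{16},\frac1{16},\frac{11}{16}$. Let $\psi^i_1=2\operatorname{sign}(X_i)\mathbf 1_I(X_i)$. By symmetry, the basis is $(\phi_1,\phi_2,\phi_3)=(\psi^1_1,\psi^2_1,\psi^1_1\psi^2_1)$, with Gram matrix $\operatorname{diag}(1,1,3)$. For $Y=\phi_3$, every assumption holds except $(\mathbf H_\gamma)$.

Let $\Gamma$ be the Gram matrix of the $\hat\phi_a$ on $\mathcal O_2$, and let $z_a$ be the empirical inner product of $\hat\phi_a$ with the current residual. By (6.3) and (6.5), with probability tending to one, $\Gamma$ and the initial $z$ are entrywise within $\frac12$ of $\operatorname{diag}(1,1,3)$ and $(0,0,3)$.

If $|z_3|>\max(|z_1|,|z_2|)$, the next step selects $\hat\phi_3$ and replaces $z_a$ by $z'_a=z_a-z_3\Gamma_{3a}$. Then $|z_3'|\ge\frac32|z_3|>\max(|z'_1|,|z'_2|)$. So $\hat\phi_3$ is always selected, $|z_3|$ grows geometrically, and $\|G_{k_n}\|\to\infty$ in probability whenever $k_n\to\infty$.

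### 4.2 Normalized dictionaries

The convention of CCGP may also be read as dividing $\phi_a$ and $\hat\phi_a$ by $\|\phi_a\|$, with $\beta^0$ expressed in the new basis. The Appendix uses the construction of these functions only through (2.1) and the bounds (6.1). Rescaling preserves (2.1). The bounds (6.1) hold for functions of unit norm that are uniformly bounded, which are the properties used in Section 6.4 of CCGP. In that setting, both proofs apply unchanged, for every $\gamma\in(0,1]$.

One may then further divide $\hat\phi_a$ by its empirical norm on either sample. By (6.6), this norm is $1+\mathcal O_P(n^{\vartheta-\xi/2})$ uniformly in $a$. Hence (6.5), the only property of the estimated dictionary needed for the two conclusions, is preserved.

### 4.3 Computing the constant term last

CCGP define $\hat\phi_a$ by (2.1) in their proofs, whereas their Algorithm 1 fits the nonconstant terms first and centers afterwards. This version also satisfies (6.5), so both theorems hold for it.

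Indeed, for an interaction $a$, let $W_a$ be the space of centered functions in $V_a$, and let $\mu=\mathbb E\psi_a\in[-1,1]$. The function $g=\phi_a+\mu$ lies in $\psi_a+W_a$, is orthogonal to $W_a$, and satisfies $|g|_1\le2$. The algorithm finds $\hat g\in\psi_a+W_a$ empirically orthogonal to $W_a$ and returns $\hat g-\langle\hat g,1\rangle_{n_1}$. If $m\delta_n\le\frac12$, the computation (6.4), applied to $g$ and $\hat g$, gives $|\hat g-g|_1\le4m\delta_n\le2$. Since $\mathbb E\hat g=\mu$, Lemma 1 gives $|\langle\hat g,1\rangle_{n_1}-\mu|\le4\delta_n$. The output is therefore within $(4m+4)\delta_n$ of $\phi_a$ in the norm $|\cdot|_1$.

## 5. Conclusions and Perspectives

The consistency of the two-step procedure follows from one deviation bound and the monotonicity of the training error. The independence of $\mathcal O_1$ and $\mathcal O_2$ is never used, so both steps may be run on the whole sample. We have not tried to optimize the term $(\log k)^{-1/2}$ in (3.1). Finer analyses of greedy algorithms, such as that of Temlyakov (2000), give polynomial decay in $k$, but consistency does not require them.

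## 6. Appendix

### 6.1 Notation and elementary bounds

The $m$ functions spanning $V^{ij}$ have Gram matrix $\operatorname{diag}(1,A^{ij})$. Its trace is $m$, so its eigenvalues are at most $m$, and the smallest is at least $m^{1-m}\det A^{ij}$. If $v\in V^{ij}$ has coefficient vector $z$, then $(\mathbf H_b)$ gives
$$\|v\|_\infty^2\le mM^2\|z\|_2^2\le c^{-1}m^mM^2n^{\vartheta}\,\|v\|^2 .$$

Let $\mathcal T$ be the deterministic family consisting of the constant $1$, all the $\phi_a$, and one orthonormal basis of each $V^{ij}$. Its cardinality is $N=O(p_n^2)$. We have $\|\psi_a\|_\infty\le M^2$, and both $\phi_a$ and the projection of $\psi_a$ on $V_a$ have norm at most $\|\psi_a\|\le M$. The last display therefore gives
$$\|t\|\le M\quad\text{and}\quad\|t\|_\infty\le K_n\quad\text{for all }t\in\mathcal T,\qquad\text{with }K_n=O(n^{\vartheta/2}). \tag{6.1}$$

On $\operatorname{Span}\mathcal T$, define the norm
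$$|h|_1=\min\Big\{\sum_{t\in\mathcal T}|\alpha_t|\ :\ h=\sum_{t\in\mathcal T}\alpha_t\,t\Big\}.$$
By the triangle and Cauchy–Schwarz inequalities,
$$|\phi_a|_1\le1,\qquad\|h\|\le M|h|_1,\qquad|v|_1^2\le m\|v\|^2\quad\text{for }v\in V_a. \tag{6.2}$$

### 6.2 Hoeffding's inequality and the deviation bound

We use Theorem 2 of Hoeffding (1963) in the following form. If $Z_1,Z_2,\dots$ are finitely many independent variables with $|Z_s|\le b_s$, then for all $x>0$,
$$P\Big(\Big|\sum_s(Z_s-\mathbb EZ_s)\Big|>x\Big(\sum_sb_s^2\Big)^{1/2}\Big)\le2e^{-x^2/2}.$$

**Lemma 1.** *Under $(\mathbf H_b)$, there is a random variable $\delta_n=\mathcal O_P(n^{\vartheta-\xi/2})$ such that, simultaneously for all $g,h\in\operatorname{Span}\mathcal T$ and $r=1,2$,*
$$|\langle g,h\rangle_{n_r}-\langle g,h\rangle|\le\delta_n|g|_1|h|_1. \tag{6.3}$$
*Under $(\mathbf H_{\varepsilon,2})$, one may also require $|\langle\varepsilon,h\rangle_{n_2}|\le\delta_n|h|_1$ for all such $h$.*

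*Proof.* By linearity in each argument, it suffices to consider $g,h\in\mathcal T$. Fix $\tau>0$ and put $x^2=4\log N+2\tau$, so that $x/\sqrt{n_r}=O(n^{-\xi/2})$. For each $r$, Hoeffding's inequality and a union bound show that, with probability at least $1-2e^{-\tau}$,
$$\max_{g,h\in\mathcal T}|\langle g,h\rangle_{n_r}-\langle g,h\rangle|\le K_n^2\,x/\sqrt{n_r}=O(n^{\vartheta-\xi/2}).$$
For the noise, condition on the errors, which are independent of the inputs, and apply the same argument to $Z_s=\varepsilon^sh(\mathbf x^s)$ with $b_s=K_n|\varepsilon^s|$. With probability at least $1-2e^{-\tau}$,
$$\max_{h\in\mathcal T}|\langle\varepsilon,h\rangle_{n_2}|\le M|\langle\varepsilon,1\rangle_{n_2}|+K_n\|\varepsilon\|_{n_2}\,x/\sqrt{n_2}.$$
A finite variance gives $\langle\varepsilon,1\rangle_{n_2}=\mathcal O_P(n^{-1/2})$ and $\|\varepsilon\|_{n_2}=\mathcal O_P(1)$. Since $\tau$ is arbitrary, the lemma follows. $\square$

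These bounds hold for all $g,h$ at once, so they apply to functions that depend on the data.

### 6.3 Proof of Theorem 1

Fix $a$ and let $e=\hat\phi_a-\phi_a\in V_a$. By (2.1), $\langle\hat\phi_a,e\rangle=\|e\|^2$ and $\langle\hat\phi_a,e\rangle_{n_1}=0$. Hence, by (6.2) and (6.3),
$$\frac{|e|_1^2}{m}\le\|e\|^2=\langle\hat\phi_a,e\rangle-\langle\hat\phi_a,e\rangle_{n_1}\le\delta_n(1+|e|_1)\,|e|_1. \tag{6.4}$$
Since $\vartheta<\xi/2$, the event $\{m\delta_n\le\frac12\}$ has probability tending to one. On this event, (6.4) gives $|e|_1\le2m\delta_n$ for every $a$. Thus
$$\zeta_n:=\max_a|\hat\phi_a-\phi_a|_1=\mathcal O_P(n^{\vartheta-\xi/2}), \tag{6.5}$$
and Theorem 1 follows from $\|e\|\le M|e|_1$. $\square$

### 6.4 Proof of Theorem 2

If $\zeta_n\le1$, then $|\hat\phi_a|_1\le2$, so (6.2) and (6.3) give
$$\max_a\big|\,\|\hat\phi_a\|_{n_r}^2-\|\phi_a\|^2\big|\le4\delta_n+3M^2\zeta_n. \tag{6.6}$$
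By $(\mathbf H_\gamma)$, the event
$$\Omega_n=\Big\{\zeta_n\le1,\ \ \gamma\max_a\|\hat\phi_a\|_{n_2}^2\le2-\rho\Big\}$$
therefore has probability tending to one. Put
$$\bar f=\sum_a\beta^0_a\hat\phi_a,\qquad Q(g)=\|Y-g\|_{n_2}^2,\qquad S=\sqrt{Q(0)/(\gamma\rho)}.$$
Since $\mathbb EQ(0)=\|\tilde f\|^2+\sigma^2\le M^2B^2+\sigma^2$, we have $S=\mathcal O_P(1)$.

**Lemma 2.** *On $\Omega_n$, for every $k\ge2$,*
$$\sum_{j\le k}|c_j|\le S\sqrt k\qquad\text{and}\qquad Q(G_k)-Q(\bar f)\le\frac{2S(B+S)}{\sqrt{\log k}}.$$

*Proof.* Expanding the square and using (2.2), we get
$$Q(G_{j-1})-Q(G_j)=\gamma\big(2-\gamma\|\hat\phi_{a_j}\|_{n_2}^2\big)c_j^2\ge\gamma\rho\,c_j^2 .$$
So $Q(G_j)$ is nonincreasing and $\sum_jc_j^2\le S^2$. The Cauchy–Schwarz inequality gives the first claim, for every $k\ge1$.

Choose $j\le k$ minimizing $jc_j^2$. Then $S^2\ge jc_j^2\sum_{i\le k}1/i\ge jc_j^2\log k$. The function $\bar f-G_{j-1}$ is a combination of the $\hat\phi_a$ whose coefficients have absolute sum at most $B+S\sqrt j\le(B+S)\sqrt j$. By the greedy choice, $|\langle Y-G_{j-1},\hat\phi_a\rangle_{n_2}|\le|c_j|$ for every $a$. Monotonicity and the convexity of $Q$ now give
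$$
\begin{aligned}
Q(G_k)-Q(\bar f)&\le Q(G_{j-1})-Q(\bar f)\le2\langle Y-G_{j-1},\bar f-G_{j-1}\rangle_{n_2}\\
&\le2(B+S)\sqrt j\,|c_j|\le\frac{2S(B+S)}{\sqrt{\log k}}.\qquad\square
\end{aligned}
$$

It remains to pass from $Q$ to the theoretical norm. For $g\in\operatorname{Span}\mathcal T$, we have $Q(g)=\|\varepsilon\|_{n_2}^2+2\langle\varepsilon,\tilde f-g\rangle_{n_2}+\|\tilde f-g\|_{n_2}^2$. Lemma 1 thus yields
$$\big|\,Q(g)-\|\varepsilon\|_{n_2}^2-\|\tilde f-g\|^2\big|\le\delta_n\big(1+|\tilde f-g|_1\big)^2. \tag{6.7}$$
On $\Omega_n$, we have $|\tilde f-\bar f|_1\le B\zeta_n\le B$ and, by Lemma 2, $|\tilde f-G_k|_1\le B+2S\sqrt k$. Apply (6.7) to $g=G_k$ and to $g=\bar f$, and subtract. On $\Omega_n$, for all $k\ge2$,
$$
\begin{aligned}
\|G_k-\tilde f\|^2&\le\|\bar f-\tilde f\|^2+Q(G_k)-Q(\bar f)+2\delta_n\big(1+B+2S\sqrt k\big)^2\\
&\le M^2B^2\zeta_n+\frac{2S(B+S)}{\sqrt{\log k}}+2(1+B+2S)^2\,k\,\delta_n .
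\end{aligned}
$$
Since $P(\Omega_n)\to1$, $S=\mathcal O_P(1)$, and both $\zeta_n$ and $\delta_n$ are $\mathcal O_P(n^{\vartheta-\xi/2})$, this proves (3.1). $\square$
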